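# The Price of State-Only Feedback in Linear Dynamical Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what an agent in a linear dynamical game loses by observing only the shared state. An agent that also observes the aggregate input of its opponents can recover the disturbances, and it has $\widetilde O(\sqrt T)$ regret against disturbance-action policies. We keep this benchmark, remove the extra observation, and determine the minimax regret.

Opponents that use disturbance-action policies pass the disturbance through an unknown matrix polynomial $P$, which drifts at some speed $\eta$. We define an explicit masking rate $\sigma(P,\eta)$ and prove that the regret near any $P$ is $\widetilde\Theta(\sqrt T+T\sqrt\sigma)$. One deterministic algorithm attains this bound without knowing $P$ or $\eta$.

For opponents that move at the gradient-descent speed $\eta=T^{-1/2}$, the worst-case regret in a given game is $\Theta(T^{3/4})$, $\Theta(T^{7/8})$ or $\Theta(T)$. The three cases occur when the opponents' combined control authority is below, equal to or above one. Above one, even opponents that never change their policies force linear regret.

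## 1 Introduction

In a linear dynamical game, $N$ agents with separate objectives steer one state,

$$x_{t+1}=Ax_t+\sum_{j=1}^N B_ju_t^j+w_t. \tag{LDS}$$

Barakat, Lazarsfeld, Piliouras and Varvitsiotis [1] introduced an online version with adversarial disturbances and convex costs, under two feedback models.

With *aggregate-input* feedback, agent $i$ sees $\sum_{j\ne i}B_ju_t^j$ and can compute $w_t$. It then competes with disturbance-action (DAC) policies, which are linear in the recent disturbances. With *state-only* feedback, it can compute only the sum of $w_t$ and the opponents' input, and the guarantee of [1] is against linear state feedback.

Both bounds in [1] are $\widetilde O(\sqrt T)$, with different powers of $N$. Since the benchmarks differ, they do not measure what the additional feedback is worth. We therefore ask:

> *Can an agent that observes only the state compete with the DAC policies it could have run with aggregate-input feedback? At what rate?*

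As in the aggregate-input theorems of [1], the opponents use DAC policies. They react only to past disturbances, so an agent that knew their policies exactly could still recover $w_t$. The issue is how well this recovery tolerates uncertainty about those policies.

**Contributions.** We summarize the opponents by a matrix polynomial $P_t(z)$ that changes by at most $\eta$ per round. We define

$$\sigma(P,\eta)=\max\Big\{s\in[0,1]:\ s\min_{|z|\le e^{-s}}s_{\min}(P(z))\le\eta\Big\},$$

where $s_{\min}$ is the least singular value.

- **An adaptive upper bound.** A deterministic state-only algorithm has regret $O(\sqrt{T\log T}+T\sqrt{\max_t\sigma(P_t,\eta)})$ (Theorem 1). The constants are polynomial in the dimensions and the memory, and logarithmic in $N$. The algorithm is not computationally efficient.

- **A matching lower bound at every filter.** Small perturbations of any $P$ force regret $\widetilde\Omega(\sqrt T+T\sqrt{\sigma(P,\eta)})$ (Theorem 2). This gives the following local rates (Corollary 1).

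| Poles of $P^{-1}$ in the closed unit disc | Fixed opponents | Speed $\eta=T^{-1/2}$ |
|---|---|---|
| none | $\widetilde\Theta(\sqrt T)$ | $\Theta(T^{3/4})$ |
| only on the circle, with largest order $k$ | $\widetilde\Theta(\sqrt T)$ | $\Theta(T^{1-1/(4k+4)})$ |
| at least one in the interior | $\Theta(T)$ | $\Theta(T)$ |

- **A trichotomy for every game.** One number computed from the input matrices and the DAC radii determines the minimax rate over all DAC opponents (Theorem 3). For memory one, the lower bounds hold even when every opponent runs the gradient algorithm of [1] (Proposition 1).

**Related Work.** To our knowledge, the two feedback models have not previously been compared on a common benchmark.

**Online and multi-agent control.** DAC policies come from [2], and [3] treats cooperating controllers. Xu [4] competes with general policy classes, provided their counterfactual trajectories can be simulated. Our comparators cannot be simulated by the learner. Unknown time-varying dynamics can also force linear regret [5], whereas our learner knows exactly how its inputs affect the counterfactual state. Recent work studies aggregate feedback in Markov games [6] and unobserved opponents in stochastic linear-quadratic games [7].

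**Dynamic regret.** The rate $T\sqrt\eta$ in the first row of the table is the familiar cost of tracking a comparator of path length $\eta T$ [8, 9]. Those results need a bounded parameter set. In the other two rows, the inverse filter has unbounded gain.

**Invertibility and data rates.** Online ARMA prediction [10] assumes a stably invertible moving-average part. The loss of information caused by unstable zeros is classical in econometrics [11] and underlies zero-dynamics attacks [12].

Our upper bound uses four known tools: quantized observers [13, 14], the freezing method for slowly varying systems [15, 16], chained exponential weights [17], and the stability argument for losses with memory [18]. The exponent $1/(k+1)$ is familiar from the freezing method. What is new is the characterization of regret by $\sigma$, and in particular the construction that hides order $\sigma$ bits per round behind any filter.

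## 2 Problem Formulation: Competing with Unobserved Disturbances

Matrix norms are operator norms. Signals vanish at negative times, $T\ge2$, and $\mathbf e$ denotes a first coordinate vector.

### 2.1 Online setting and feedback

The state is $x_t\in\mathbb R^d$, with $\|x_0\|\le X_0$, and the controls are $u_t^j\in\mathbb R^{k_j}$. In round $t$, the learner $i$ observes $x_t$, chooses $u_t^i$, and then receives its cost function $c_t$. Each agent has a baseline gain $K_j$, and $u_0^i=-K_ix_0$.

**Assumption 1 (Costs).** Each $c_t(x,u)$ is convex and differentiable, with $\|\nabla_xc_t\|,\|\nabla_uc_t\|\le G$.

**Assumption 2 (Disturbances).** $\|w_t\|\le1$ for all $t$.

**Assumption 3 (Stability).** There are $\kappa\ge1$ and $\gamma\in(0,1)$ such that $\|K_j\|\le\kappa$ for all $j$. Moreover, $\|F^k\|\le\kappa(1-\gamma)^k$ for all $k\ge0$, where $F$ is any $A_j:=A-B_jK_j$ or $A-\sum_jB_jK_j$.

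Assumption 3 follows from the individual and joint strong stability assumed in [1]. Fix a memory $H\ge1$, and set

$$a_p=2\kappa^2(1-\gamma)^p,\qquad m=\sum_{p=0}^{H-1}a_p,\qquad n=dH,\qquad \nu=d^2(2n+1).$$

Let $\mathcal M_j$ be the set of tuples $(M^{[p]})_{0\le p<H}$ of $k_j\times d$ matrices with $\|M^{[p]}\|\le a_p$. Each opponent $j\ne i$ plays

$$u_t^j=-K_jx_t+\sum_{p=1}^HM_{j,t}^{[p-1]}w_{t-p},\qquad M_{j,t}\in\mathcal M_j.$$

The learner knows $(A,B_i,K_i)$, the constants above, $T$, and a number

$$D\ge1+\kappa X_0+\frac\kappa\gamma\Big(1+6m\sum_j\|B_j\|\Big).$$

Our lower bounds also allow it to know all $B_j,K_j$ and to randomize, with integrable actions.

### 2.2 Regret framework

For $Q\in\mathcal M_i$, put $v_t^Q=\sum_{p=1}^HQ^{[p-1]}w_{t-p}$. The counterfactual trajectory $(x^Q,u^Q)$ starts at $x_0$, uses $u_t^Q=-K_ix_t^Q+v_t^Q$, and keeps the opponents' realized controls. The regret is

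$$\operatorname{Reg}_T=\sum_{t=1}^Tc_t(x_t,u_t^i)-\min_{Q\in\mathcal M_i}\sum_{t=1}^Tc_t(x_t^Q,u_t^Q).$$

This is the benchmark of Theorems 2 and 3 of [1].

### 2.3 The opponents' filter and its masking rate

For a real matrix polynomial $R(z)=\sum_pR^{(p)}z^p$, write $|R|=\sum_p\|R^{(p)}\|$ and $(Rw)_t=\sum_pR^{(p)}w_{t-p}$. A *filter* is a $d\times d$ polynomial of degree at most $H$ with constant term $I$. After round $t$, the learner can compute

$$\widetilde w_t:=x_{t+1}-Ax_t-B_iu_t^i=(P_tw)_t-Lx_t, \tag{1}$$

where

$$P_t(z)=I+\sum_{p=1}^H\sum_{j\ne i}B_jM_{j,t}^{[p-1]}z^p,\qquad L=\sum_{j\ne i}B_jK_j.$$

Filters of this form are *realizable*. A run has *speed* at most $\eta$ if $|P_{t+1}-P_t|\le\eta$ for all $t$.

**Definition 1 (Masking rate).** For a filter $P$ and $s,\eta\ge0$, let

$$\mu_P(s)=\min_{z\in\mathbb C,\ |z|\le e^{-s}}s_{\min}(P(z)),\qquad \sigma(P,\eta)=\max\{s\in[0,1]:s\mu_P(s)\le\eta\}.$$

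Let $\rho(P)$ be the largest value of $1/|z|$ over the zeros of $\det P$, or $0$ if there are none.

The function $\mu_P$ is continuous, nondecreasing and at most $1$. It is positive exactly when $s>\log\rho(P)$.

Informally, the filter can move by $\eta/s$ in $1/s$ rounds, and inversion over that horizon amplifies errors by $1/\mu_P(s)$. So $1/\sigma$ is the time it takes to lose track of the disturbance.

**Example (One fixed opponent and a fixed quadratic cost).** Take $d=H=1$, $A=0$, unit input matrices, zero baselines and $\kappa=2$. The opponent plays $-\lambda w_{t-1}$, so $\widetilde w_t=w_t-\lambda w_{t-1}$.

Let $\widetilde w_0=1$ and $\widetilde w_1=-4$, and let the later $\widetilde w_t$ be independent uniform signs. By the intermediate value theorem, some $\lambda\in[3,5]$ solves $\sum_{t\ge0}\widetilde w_t\lambda^{-t}=0$. For this $\lambda$, we have $w_0=1$, and $w_t=-\sum_{l\ge1}\lambda^{-l}\widetilde w_{t+l}$ has modulus at most $1/2$ for $t\ge1$.

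Under the cost $x^2$, every learner pays at least $1$ in expectation in each round $t\ge3$. The policy $u_t=\lambda w_{t-1}$ pays at most $1/4$. The expected regret is therefore at least $3T/4-O(1)$.

## 3 Individual Regret Guarantees

Throughout, Assumptions 1–3 hold. The letter $C$ denotes quantities bounded by a polynomial in $d,k_i,H,\kappa,\gamma^{-1},G$ and $\|B_i\|$.

### 3.1 An upper bound under state-only feedback

**Linearized losses.** The learner plays $u_t^i=-K_ix_t+v_t$. With gradients evaluated at $(x_t,u_t^i)$, define

$$g_{t,t}=\nabla_uc_t,\qquad g_{t,t'}=(A_i^{t-1-t'}B_i)^\top(\nabla_xc_t-K_i^\top\nabla_uc_t)\quad(1\le t'<t).$$

For a sequence $f$ in $\mathbb R^{k_i}$, let $\ell_t(f)=\sum_{t'=1}^t\langle g_{t,t'},f_{t'}\rangle$ and $\ell=\sum_{t=1}^T\ell_t$. The counterfactual state and action are affine in the corrections. Convexity and Assumption 3 therefore give

$$\operatorname{Reg}_T\le\max_{Q\in\mathcal M_i}\big(\ell(v)-\ell(v^Q)\big),\qquad \sum_{t'\le t}(1+t-t')\|g_{t,t'}\|\le G', \tag{2}$$

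where $G'=G(1+4\kappa^2\|B_i\|/\gamma^2)$.

**Mixing.** Let $F$ be a finite indexed family of sequences with $\|f_t\|\le R$, where each $f_t$ is known before acting in round $t$. Define

$$\operatorname{Mix}(F)_t=\sum_{f\in F}\pi_t(f)f_t,\qquad \pi_t(f)\propto\exp\Big(-\alpha\sum_{t'<t}\ell_{t'}(f)\Big),\qquad \alpha=\frac{\sqrt{\log|F|/T}}{G'R}.$$

**Estimators.** An *estimator* computes a vector $\hat w_t$ in the unit ball from $(x_{t'},\widetilde w_{t'})_{t'\le t}$. Proposition 2 in Appendix B constructs finite lists $\mathcal E(s,\mu,\varepsilon)$ of estimators.

> **Algorithm 1: Chained mixing over disturbance estimators.**
>
> For each pair $(s,\mu)$ of powers of two with $1/T\le s\le1/(5\nu)$ and $(2T)^{-n}D^{-d}\le\mu\le1$:
>
> 1. Set $V_0=\{0\}$. For $1\le l\le\lceil\log_2T\rceil$, let $V_l$ consist of the sequences $\sum_p\hat Q^{[p-1]}\hat w_{t-p}$. Here $\hat w$ ranges over $\mathcal E(s,\mu,2^{-l})$, and $\hat Q$ over a smallest $2^{-l}m$-net of $\mathcal M_i$ in the norm $\sum_p\|Q^{[p]}\|$.
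> 2. Let $F_l$ consist of the differences $f-f'$ with $f\in V_l$ and $f'\in V_{l-1}$, projected in each round onto the ball of radius $6m2^{-l}$.
> 3. Set $v^{s,\mu}=\sum_l\operatorname{Mix}(F_l)$.
>
> Play $u_t^i=-K_ix_t+v_t$, where $v=\operatorname{Mix}(\{0\}\cup\{v^{s,\mu}\}_{s,\mu})$ with $R=6m$.

**Theorem 1 (Upper bound).** *On every run of speed at most $\eta$, Algorithm 1 satisfies*

$$\operatorname{Reg}_T\le C\Big(\sqrt{T\log(TD)}+T\sqrt{\bar\sigma}\Big),\qquad \bar\sigma=\max_{t<T}\sigma(P_t,\eta).$$

*The costs, the disturbances and the opponents' parameters may be chosen adaptively.*

**Proof overview.** We show that order $\bar\sigma/\varepsilon$ bits of advice per round suffice to reconstruct the disturbances causally to accuracy $\varepsilon$. The advice describes the filter coarsely and periodically corrects the estimator. Mixing over all advice strings removes the need for advice, and chaining over $\varepsilon$ gives the square root. See Appendix B.

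With aggregate-input feedback, each list can be replaced by the single estimator $\hat w=w$. The same proof then gives regret $C\sqrt T$ for every $H$.

### 3.2 Regret lower bounds

**Theorem 2 (Lower bound at every filter).** *There is an absolute constant $C_0$ with the following property. Fix a game, a filter $P$, a speed $\eta\ge0$ and $r\in(0,1]$. Put $\sigma=\sigma(P,\eta)$, and suppose that*

$$\sigma T\ge C_0\,n\log(T|P|). \tag{3}$$

*Then there is a finite set of oblivious sequences $(P_t,w_t,c_t)$, with linear costs, speed at most $\eta$ and $\sigma(P_t,\eta)\le2\sigma$, of the following form.*

*(a) If $\sigma\ge2\log\rho(P)$, then $P_t=P+\theta_tzI$ with $|\theta_t|\le r\mu_P(\sigma)/2$.*

*(b) Otherwise, $P_t$ is constant in time and $|P_t-P|\le re^{-\sigma T/8}$.*

*If these filters are realizable, then every state-only learner has, on one of the sequences,*

$$\mathbb E\operatorname{Reg}_T\ge10^{-6}\,rG\,\nu^{-2}\,T\sqrt\sigma.$$

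*Whether or not (3) holds, expected regret $G\sqrt T$ can be forced with $P_t\equiv P$, for any realizable $P$.*

**Proof idea.** We split time into blocks of length about $1/\sigma$ and assign one bit to each block. The bit changes the disturbance on its block by a constant amount. A perturbation of the filter cancels its effect on the observations exactly until the block ends. We then correlate the bit with the block's random costs. See Appendix C.

**Corollary 1 (Local minimax regret).** *Fix a game, $P$ and $r>0$ such that all filters within distance $r$ of $P$ are realizable. Consider runs of speed at most $\eta$ with $|P_t-P|\le r$ and $\sigma(P_t,\eta)\le2\sigma(P,\eta)$. Their minimax regret is $\Theta(T\sqrt{\sigma(P,\eta)})$ when (3) holds, and $\widetilde\Theta(\sqrt T)$ otherwise. In particular, the table in Section 1 holds.*

*Proof.* The first statement combines Theorems 1 and 2. For the table, let $\eta\le1$.

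If $\rho(P)<1$, then $\mu_P=\Theta(1)$, so $\sigma=\Theta(\eta)$. If $\rho(P)=1$, the partial fraction expansion of $P^{-1}$ gives $\mu_P(s)=\Theta(s^k)$ on $(0,1]$, so $\sigma=\Theta(\eta^{1/(k+1)})$. If $\rho(P)>1$, then $\sigma\ge\min\{1,\log\rho(P)\}$. ∎

## 4 Minimax Regret over All DAC Opponents

We now allow all feasible opponent parameters and impose no rank condition on the input matrices. Let $\mathcal R_T(\eta)$ be the minimax expected regret over runs of speed at most $\eta$. Define the opponents' *authority* $\chi$ by

$$b=\max_{\|y\|=1}\sum_{j\ne i}\|B_j^\top y\|,\qquad \chi=bm.$$

For example, $\chi=(N-1)\|B\|m$ when all opponents have the input matrix $B$.

**Theorem 3 (Trichotomy).** *Fix $H$ and a game with $b>0$. For $\eta\in[0,1]$, let*

$$\sigma_*=\begin{cases}\eta&\text{if }\chi<1,\\ \sqrt\eta&\text{if }\chi=1,\\ 1&\text{if }\chi>1.\end{cases}$$

*There is a constant $C_1$ such that $\mathcal R_T(\eta)=\Theta(T\sqrt{\sigma_*})$ when $\sigma_*T\ge C_1\log T$, and $\mathcal R_T(\eta)=\widetilde\Theta(\sqrt T)$ otherwise. All constants are independent of $T$ and $\eta$. In particular, $\mathcal R_T(T^{-1/2})$ is $\Theta(T^{3/4})$, $\Theta(T^{7/8})$ or $\Theta(T)$, respectively.*

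The hard opponents can be ordinary gradient learners.

**Proposition 1.** *Let $H=1$. Suppose every opponent must run Algorithm 1 of [1], with aggregate-input feedback and step size $T^{-1/2}$, from an arbitrary feasible initial point and on its own costs satisfying Assumption 1. The minimax regret is still $\Theta(T^{3/4})$, $\Theta(T^{7/8})$ or $\Theta(T)$, respectively.*

**Proof overview.** The authority bounds $\mu_P$ from below for all realizable $P$. Conversely, by acting along a maximizer $y$, the opponents realize every scalar filter whose $p$th coefficient has modulus at most $ba_{p-1}$. See Appendix D.

## 5 Conclusion and Future Work

On a common benchmark, aggregate-input feedback changes the exponent of $T$ in the regret. The loss from removing it is determined by the masking rate, up to a factor $\sqrt{\log T}$ in the regime where the regret is close to $\sqrt T$.

Three questions remain open. Algorithm 1 mixes exponentially many sequences, and we do not know whether its rate is attainable in polynomial time. Our polynomial factors in $d$ and $H$ are not matched. Finally, strongly convex costs may allow better exponents, although the example in Section 2.3 shows that a quadratic state cost does not prevent linear regret.

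## Appendix A. Preparatory Results for the Main Proofs

We use three standard facts.

- Any subset of a ball of radius $R$ in a $k$-dimensional seminormed space has an $\varepsilon$-net of size at most $(1+2R/\varepsilon)^k$.
- A sum of $\tau$ independent uniform signs has expected modulus at least $\sqrt{\tau/3}$.
- For a stable single-input single-output discrete-time system of state dimension $n$, the $\ell_1$ norm of the impulse response is at most $2n+1$ times the $H^\infty$ norm [19].

Write $P(z)^{-1}=\sum_{k\ge0}\Psi_kz^k$ and $\Lambda_P(s)=\sum_ke^{-sk}\|\Psi_k\|$.

**Lemma 1.** *Let $P,P'$ be filters and $s\ge0$.*

*(i) $|\mu_P(s)-\mu_{P'}(s)|\le|P-P'|$.*

*(ii) If $\mu_P(s)>0$, then $\Lambda_P(s)\le\nu/\mu_P(s)$.*

*(iii) If $s\ge\log\rho(P)$ and $0<h\le1$, then $\mu_P(s+h)\ge(h/2)^n|P|^{1-d}$.*

*Proof.* (i) The least singular value is $1$-Lipschitz, and $\|P(z)-P'(z)\|\le|P-P'|$ on the unit disc.

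(ii) Each of the $d^2$ entries of $P(e^{-s}z)^{-1}$ has a stable block-companion realization of dimension $n$. Its modulus on the unit disc is at most $1/\mu_P(s)$. Apply [19] and sum over the entries.

(iii) Write $\det P(z)=\prod_{l=1}^n(1-\lambda_lz)$ with $|\lambda_l|\le\rho(P)$. For $|z|\le e^{-s-h}$, this has modulus at least $(1-e^{-h})^n\ge(h/2)^n$. Now use $s_{\min}(P(z))\ge|\det P(z)|/\|P(z)\|^{d-1}$. ∎

**Lemma 2.** *$\ell(\operatorname{Mix}(F))-\min_{f\in F}\ell(f)\le3G'R\sqrt{T\log|F|}$.*

*Proof.* The case $|F|=1$ is trivial. By (2), $|\ell_t(f)|\le G'R$. The exponential weights bound [20, Theorem 2.2] gives

$$\sum_t\sum_f\pi_t(f)\ell_t(f)-\min_f\ell(f)\le\frac{\log|F|}\alpha+\frac{\alpha T(G'R)^2}2.$$

Consider the distribution proportional to $\pi_te^{-a\ell_t}$. Its derivative in $a$ has $\ell_1$ norm equal to the mean absolute deviation of $\ell_t$, which is at most $G'R$. Hence $\|\pi_{t+1}-\pi_t\|_1\le\alpha G'R$, and

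$$\ell_t(\operatorname{Mix}(F))-\sum_f\pi_t(f)\ell_t(f)\le\sum_{t'\le t}\|g_{t,t'}\|\,R\,(t-t')\,\alpha G'R\le\alpha(G'R)^2.$$

Sum over $t$ and substitute $\alpha$. ∎

## Appendix B. Proof of Theorem 1

Algorithm 1 has $\|v_t\|\le6m$. Joint stability therefore gives $\|x_t\|\le D$. We also have $|P_t|\le D$, $\|L\|\le D$ and $D\ge2$.

Call a run *$(s,\mu)$-regular* if its speed is at most $s\mu$ and $\mu_{P_t}(s)\ge\mu$ for all $t<T$.

### B.1 Short lists of causal estimators

**Proposition 2.** *Let $0<s\le1/(5\nu)$ and $\mu,\varepsilon\in(0,1]$. There is a list $\mathcal E(s,\mu,\varepsilon)$ of estimators with*

$$\log|\mathcal E(s,\mu,\varepsilon)|\le C\Big(\frac{sT}\varepsilon+\log\frac D{\varepsilon\mu}\Big)$$

*such that, on every $(s,\mu)$-regular run with $\|x_t\|\le D$, some member satisfies $\|\hat w_t-w_t\|\le\varepsilon$ for all $t<T$.*

*Proof.* Put $\delta=\varepsilon\mu/(12\nu)$ and $\lambda=5\nu s\le1$.

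**Step 1. Describing the filter.** Let $q=4s\mu/\delta$, and divide time into intervals of length $\lceil1/q\rceil$. Within an interval, $P_t$ moves by at most $\delta/4$. On each interval, we take $\hat P_t$ to be a constant filter within $\delta/4$ of the first true filter of that interval. Thus $|\hat P_t-P_t|\le\delta/2$.

On the first interval, $(1+8D/\delta)^{d^2H}$ choices suffice. At the start of each later interval, the true filter is within $\delta/2+s\mu$ of the previous choice, so $(5+2q)^{d^2H}$ choices suffice. There are at most $T\min\{1,q\}$ later intervals, and $\min\{1,q\}\log(5+2q)\le2q$. They contribute at most $2d^2HqT\le CsT/\varepsilon$ to the logarithm of the number of paths $\hat P$.

Choose also $\hat L$ within $\delta/(2D)$ of $L$, from $(1+4D^2/\delta)^{d^2}$ possibilities. By (1), the correct choices satisfy

$$(\hat P_tw)_t=\widetilde w_t+\hat Lx_t+r_t,\qquad \|r_t\|\le\delta. \tag{4}$$

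**Step 2. Freezing.** Let $\|y\|_\lambda=\max_{t<T}e^{-\lambda t}\|y_t\|$. We claim that, for the correct path $\hat P$,

$$(\hat P_ty)_t=f_t\ \text{ for all }t<T\quad\Longrightarrow\quad\|y\|_\lambda\le\frac{2\nu}\mu\|f\|_\lambda. \tag{5}$$

Fix $t$, and let $\Psi_k$ be the coefficients of $P_t^{-1}$. Then $y_t=\sum_{k\le t}\Psi_k(P_ty)_{t-k}$, where

$$(P_ty)_{t-k}=f_{t-k}+\big((P_t-\hat P_{t-k})y\big)_{t-k},\qquad |P_t-\hat P_{t-k}|\le\delta+ks\mu.$$

Since $ke^{-(\lambda-s)k}\le1/(4\nu s)$, Lemma 1(ii) gives

$$e^{-\lambda t}\|y_t\|\le\frac\nu\mu\Big(\|f\|_\lambda+\Big(\delta+\frac\mu{4\nu}\Big)\|y\|_\lambda\Big)\le\frac\nu\mu\|f\|_\lambda+\frac12\|y\|_\lambda.$$

Maximizing over $t$ proves (5).

**Step 3. The estimators.** Let $\tau=\lfloor1/\lambda\rfloor$ and $t_j=j\tau$. For $t_j<T$ and $W\in\mathbb R^n$, solve $(\hat P_ty)_t=0$ for $t\ge t_j$, starting from $(y_{t_j-1},\dots,y_{t_j-H})=W$. Set

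$$N_j(W)=\max_{t_j\le t<T}e^{-\lambda(t-t_j)}\|y_t\|.$$

This seminorm depends only on the path $\hat P$. Fix an $\varepsilon/6$-net $Z_j$ of $\{N_j\le\varepsilon\}$ in this seminorm, with $|Z_j|\le13^n$.

An estimator is specified by $\hat P$, $\hat L$ and one element of each $Z_j$, $j\ge1$. It keeps a register $(\hat W^{(1)},\dots,\hat W^{(H)})\in\mathbb R^n$, initially zero. At time $t$ it computes

$$\hat w_t=\widetilde w_t+\hat Lx_t-\sum_{p=1}^H\hat P_t^{(p)}\hat W^{(p)}$$

and shifts this vector into the register. Just before time $t_j$, it adds the specified element of $Z_j$ to the register. Its output is the projection of $\hat w_t$ onto the unit ball, which cannot increase the error.

The corrections contribute at most $(T/\tau)n\log13\le CsT$ to $\log|\mathcal E|$. This proves the size bound.

**Step 4. Accuracy.** Take the correct $\hat P$ and $\hat L$. Let $E_j$ be $(w_{t_j-1},\dots,w_{t_j-H})$ minus the corrected register at time $t_j$. We choose the corrections inductively so that $N_j(E_j)\le\varepsilon/6$. This holds for $E_0=0$.

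Let $y$ solve $(\hat P_ty)_t=r_t\mathbf 1\{t<t_{j+1}\}$ for $t\ge t_j$, starting from $E_j$. By superposition and (5),

$$\|y_t\|\le e^{\lambda(t-t_j)}\Big(\frac\varepsilon6+\frac{2\nu\delta}\mu\Big)=e^{\lambda(t-t_j)}\frac\varepsilon3\qquad(t_j\le t<T).$$

For $t_j\le t<t_{j+1}$, equation (4) shows that $y_t=w_t-\hat w_t$. Since $\lambda\tau\le1$, this error has norm at most $\varepsilon$.

From time $t_{j+1}$ on, $y$ is the homogeneous solution started from the uncorrected register error. That error therefore has $N_{j+1}$-seminorm at most $e\varepsilon/3\le\varepsilon$. Some element of $Z_{j+1}$ restores the induction hypothesis. ∎

### B.2 Chaining

Suppose the run is $(s,\mu)$-regular for a pair used by Algorithm 1, and fix $Q\in\mathcal M_i$. By Proposition 2, each $V_l$ contains a sequence $f^l$ with $\|f_t^l-v_t^Q\|\le2m2^{-l}$ for all $t$. This includes $f^0=0$.

The difference $f^l-f^{l-1}$ is unchanged by the projection, so it belongs to $F_l$. Moreover,

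$$\log|F_l|\le C\big(2^lsT+l+\log(D/\mu)\big).$$

At the last level, $|\ell(f^l)-\ell(v^Q)|\le2G'm$. Linearity of $\ell$ and Lemma 2 give

$$\ell(v^{s,\mu})-\ell(v^Q)\le2G'm+18G'm\sum_l2^{-l}\sqrt{T\log|F_l|}\le C\Big(T\sqrt s+\sqrt{T\log(D/\mu)}\Big). \tag{6}$$

### B.3 Choice of parameters

Let $s$ be the power of two with $2(\bar\sigma+1/T)\le s<4(\bar\sigma+1/T)$. If $s>1/(5\nu)$, then (2) gives $\operatorname{Reg}_T\le7G'mT\le CT\sqrt s$, which proves the theorem.

Otherwise, $\bar\sigma<s/2\le1$, so $(s/2)\mu_{P_t}(s/2)>\eta$ for every $t<T$. In particular, $s/2>\log\rho(P_t)$. Lemma 1(iii) then gives $\mu_{P_t}(s)\ge(2T)^{-n}D^{1-d}$.

Let $\mu$ be the largest power of two not exceeding $\min_t\mu_{P_t}(s)$. Then Algorithm 1 uses the pair $(s,\mu)$. Also $s\mu\ge(s/2)\min_t\mu_{P_t}(s)>\eta$, so the run is $(s,\mu)$-regular.

There are $O(n\log^2(TD))$ pairs, so Lemma 2 gives $\ell(v)-\ell(v^{s,\mu})\le C\sqrt{T\log(TD)}$. Combining this with (2) and (6) proves Theorem 1. ∎

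## Appendix C. Proof of Theorem 2

Put $s=\sigma$ in case (a) and $s=\log\rho(P)$ in case (b). In both cases $s\ge\sigma/2$. Define

$$\tau=\lceil1/s\rceil\le3/\sigma,\qquad t_k=\lceil T/2\rceil+k\tau,\qquad I_k=(t_{k-1},t_k],\qquad \omega_t^k=e^{-s(t_k-t)}.$$

Let $J$ be the largest index with $t_J<T$, and let $\mathcal I=I_1\cup\dots\cup I_J$. Note that $s\tau\ge1$, and that $\omega_t^k\ge1/e$ on $I_k$.

For $C_0$ large enough, (3) implies

$$|\mathcal I|\ge T/4,\qquad T\ge\max\{10n,8/\sigma\},\qquad Z:=(T|P|)^{8n}\le e^{\sigma T/16},\qquad e^{-\sigma T/16}\le\tfrac1{1200}. \tag{7}$$

In particular, $e\nu\le T^3$. Set $\varepsilon=10^{-4}r\nu^{-2}$.

### Step 1. Hiding one bit per block

**Lemma 3.** *Let $\Lambda\ge\sum_{l<T}e^{-sl}\|\Psi_l\|$, $\alpha\le1/8$ and $\delta\le1/(8\Lambda)$. Let $\|\bar w_t\|\le1/2$. For $1\le k\le J$, let $\Delta_t^k$ be polynomials of degree at most $H$ with no constant term, and let $\bar y^k$ solve $(P\bar y^k)_t=-(\Delta_t^k\bar w)_t$. Suppose that $\sum_k|\Delta_t^k|\le\delta$ for all $t$, and that for $t\le t_k$,*

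$$|\Delta_t^k|\min\{1,\omega_t^1\}\le\delta\omega_t^k,\qquad \|\bar y_t^k\|\le\alpha\omega_t^k.$$

*For $\beta\in\{\pm1\}^J$, put $P_t^\beta=P+\sum_k\beta_k\Delta_t^k$. Then there are disturbances $w^\beta$ with $\|w_t^\beta-\bar w_t\|\le4\alpha\le1/2$ such that:*

*(i) for $t\le t_k$, the vector $(P_t^\beta w^\beta)_t$ depends only on $\beta_1,\dots,\beta_{k-1}$;*

*(ii) for $t\in I_k$, $\ \big\|w_t^\beta-\bar w_t-\sum_{l\ge k}\beta_l\bar y_t^l\big\|\le12\Lambda\delta\alpha$.*

*Proof.* Let $P_t^k=P+\sum_{l\le k}\beta_l\Delta_t^l$ and $w^0=\bar w$. Define $w^k=w^{k-1}+y^k$, where $y_t^k=0$ for $t>t_k$. For $t\le t_k$, determine $y_t^k$ recursively by

$$(P_t^kw^k)_t=(P_t^{k-1}w^{k-1})_t.$$

This is possible because filters have constant term $I$. Put $w^\beta=w^J$. For $t\le t_k$, these identities give $(P_t^\beta w^\beta)_t=(P_t^{k-1}w^{k-1})_t$, which proves (i).

Let $\|y\|_{(k)}=\max_{t\le t_k}\|y_t\|/\omega_t^k$. Convolution with $P^{-1}$ has gain at most $\Lambda$ in this norm. Suppose inductively that $\|y^l\|_{(l)}\le2\alpha$ for $l<k$. Since $s\tau\ge1$,

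$$\|w_t^{k-1}-\bar w_t\|\le2\alpha\sum_{l\ge1:\ t_l\ge t}\omega_t^l\le4\alpha\min\{1,\omega_t^1\}.$$

For $t\le t_k$, the definition of $y^k$ rearranges to

$$\big(P(y^k-\beta_k\bar y^k)\big)_t=-\big((P_t^k-P)y^k\big)_t-\beta_k\big(\Delta_t^k(w^{k-1}-\bar w)\big)_t.$$

All the weights are nondecreasing in $t$, so

$$\|y^k-\beta_k\bar y^k\|_{(k)}\le\Lambda\delta\big(\|y^k\|_{(k)}+4\alpha\big).$$

As $\Lambda\delta\le1/8$, this gives $\|y^k\|_{(k)}\le12\alpha/7\le2\alpha$, which closes the induction. It also gives $\|y^k-\beta_k\bar y^k\|_{(k)}\le6\Lambda\delta\alpha$. Summing the geometric weights proves (ii) and the bound on $w^\beta-\bar w$. ∎

In each case we apply Lemma 3 to obtain a frequency $\varphi$ and a unit vector $\zeta\in\mathbb C^d$ such that, for uniform $\beta$,

$$\big\|\mathbb E[\beta_kw_t^\beta]-\varepsilon\omega_t^k\operatorname{Re}(e^{\mathrm i\varphi t}\zeta)\big\|\le\varepsilon/50\qquad(t\in I_k). \tag{8}$$

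By Lemma 3(ii), $\mathbb E[\beta_kw_t^\beta]$ is within $12\Lambda\delta\alpha$ of $\bar y_t^k$. Both constructions below work equally with $\mathrm i\zeta$ in place of $\zeta$.

### Step 2. Case (a): hiding by drift

Here $\mu:=\mu_P(s)$ is positive, and $s\mu\le\eta$. By the maximum principle, there are $z_0=e^{-s-\mathrm i\varphi}$ and unit vectors $\zeta,\zeta'$ with $P(z_0)^{-1}\zeta'=\zeta/\mu$. For $t\ge0$, set

$$\bar w_t=\tfrac12\operatorname{Re}(e^{\mathrm i\varphi(t+1)}\zeta'),\qquad \Delta_t^k=-2\varepsilon\mu\,e^{-s|t-t_k|}zI.$$

For $t\le t_k$, this gives

$$\bar y_t^k=\varepsilon\mu\,\omega_t^k\operatorname{Re}\Big(e^{\mathrm i\varphi t}\sum_{l<t}\Psi_lz_0^l\zeta'\Big).$$

Since $\sum_ke^{-s|t-t_k|}\le4$, Lemma 3 applies with $\Lambda=\nu/\mu$, $\delta=8\varepsilon\mu$ and $\alpha=\nu\varepsilon$. Its error term is $96\nu^2\varepsilon^2\le\varepsilon/100$.

Because $s/2\ge\log\rho(P)$, Lemma 1 and (7) give, for $t\ge T/2$,

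$$\sum_{l\ge t}e^{-sl}\|\Psi_l\|\le e^{-sT/8}\Lambda_P(3s/4)\le e^{-sT/8}\,\nu(8/s)^n|P|^{d-1}\le Ze^{-\sigma T/8}\le\tfrac1{100}.$$

The full series $\sum_l\Psi_lz_0^l\zeta'$ equals $\zeta/\mu$, so (8) follows.

The filters have the form stated in (a), since $\delta\le r\mu/2$. Summing separately over $t_k\le t$ and $t_k>t$ gives $|P_{t+1}^\beta-P_t^\beta|\le8\varepsilon\mu s\le\eta$.

### Step 3. Case (b): hiding behind an unstable zero

Choose $z_0=e^{-s-\mathrm i\varphi}$ and a unit vector $\zeta$ with $P(z_0)\zeta=0$. We have $e^s\le|P|$, because $\|P(z)-I\|<1$ whenever $|z|\le1/|P|$.

Let $\bar w_0=\mathbf e/2$ and $\bar w_t=0$ for $t\ge1$. Define

$$\bar y_t^k=\varepsilon\omega_t^k\operatorname{Re}(e^{\mathrm i\varphi t}\zeta)\,\mathbf 1\{t\ge1\},\qquad \Delta^k=-2\sum_{p=1}^H(P\bar y^k)_p\,\mathbf e^\top z^p.$$

The sequence $P\bar y^k$ vanishes outside $1\le t\le H$. Hence $P\bar y^k=-\Delta^k\bar w$, as Lemma 3 requires. The polynomials $\Delta^k$ do not depend on time, and

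$$|\Delta^k|\le2H|P|\,\varepsilon\,e^{sH}e^{-st_k}\le\tfrac r2H|P|^{H+1}e^{-st_k}.$$

Take $\alpha=\varepsilon$, $\delta=rH|P|^{H+1}e^{-st_1}$ and $\Lambda=e\Lambda_P(s+1/T)$. Lemma 1 gives $\Lambda\le e\nu(2T)^n|P|^{d-1}$. Since $st_1\ge\sigma T/4$, (7) yields

$$\delta\le\Lambda\delta\le rZe^{-\sigma T/4}\le re^{-\sigma T/8}\le\tfrac1{1200}.$$

Thus Lemma 3 applies, with error term at most $\varepsilon/100$. This proves (8), and the filters have the form stated in (b).

### Step 4. The masking rate of the perturbed filters

There is nothing to check if $2\sigma\ge1$. Otherwise, $\sigma\mu_P(\sigma)=\eta$ by continuity, and $\sigma\ge\log\rho(P)$. Lemma 1(iii) gives $\mu_P(2\sigma)\ge1/Z$.

In both cases, therefore, $\delta\le\mu_P(2\sigma)/2$. By Lemma 1(i), every $s'>2\sigma$ satisfies

$$s'\mu_{P_t^\beta}(s')>\sigma\mu_P(2\sigma)\ge\eta.$$

Hence $\sigma(P_t^\beta,\eta)\le2\sigma$.

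### Step 5. From hidden bits to regret

Choose a real unit vector $h$ with $|h^\top\zeta|\ge1/\sqrt2$, by normalizing the larger of $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$. Put $\phi_t=\operatorname{Re}(e^{\mathrm i\varphi t}h^\top\zeta)$. Every complex number $a$ satisfies $|\operatorname{Re}a|+|\operatorname{Re}(\mathrm ia)|\ge|a|$. After replacing $\zeta$ by $\mathrm i\zeta$ if necessary, we may therefore assume that

$$\sum_{t\in\mathcal I}|\phi_t|\ge\frac{|\mathcal I|}{2\sqrt2}.$$

Before play, draw independent uniform signs $\xi_t$ for $t\in\mathcal I$. Let $\beta_k$ be the sign of $\sum_{t\in I_k}\xi_t$, with ties broken by independent fair coins. Use the filters $P_t^\beta$, the disturbances $w^\beta$, and the costs

$$c_{t+1}(x,u)=-\frac G\kappa\,\xi_t\operatorname{sign}(\phi_t)\,\langle\mathbf e,u+K_ix\rangle\qquad(t\in\mathcal I).$$

All other costs are zero. Assumptions 1 and 2 hold.

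*The learner.* Let $t\in I_k$. By (1) and Lemma 3(i), the learner's information before acting in round $t+1$ is determined by its random seed, the earlier signs and $\beta_1,\dots,\beta_{k-1}$. This information is independent of $\xi_t$. The learner's expected total cost is therefore zero.

*The comparator.* The bits $\beta_k$ are independent and uniform. By symmetry, for $t\in I_k$,

$$\mathbb E[\xi_t\mid\beta]=\varrho\beta_k,\qquad \varrho=\frac1\tau\,\mathbb E\Big|\sum_{t'\in I_k}\xi_{t'}\Big|\ge\frac1{\sqrt{3\tau}}\ge\frac{\sqrt\sigma}3.$$

Take $Q^{[0]}=a_0\mathbf eh^\top$, with all other blocks zero. Then $u_{t+1}^Q+K_ix_{t+1}^Q=a_0\mathbf e\,h^\top w_t^\beta$. By (8), the negative of its expected total cost is at least

$$2\kappa G\varrho\,\varepsilon\sum_{t\in\mathcal I}\Big(\frac{|\phi_t|}e-\frac1{50}\Big)\ge2G\cdot\frac{\sqrt\sigma}3\cdot\varepsilon\cdot\frac T{40}\ge10^{-6}rG\nu^{-2}T\sqrt\sigma.$$

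Some outcome of the signs and coins gives at least this expected regret.

For the last assertion, take $P_t=P$, $w_t=\mathbf e$ and $c_t=(G/\kappa)\xi_t\langle\mathbf e,u+K_ix\rangle$, with independent signs in all rounds. The comparators $Q^{[0]}=\pm a_0\mathbf e\mathbf e^\top$ give expected regret at least $2G\sqrt{T/3}\ge G\sqrt T$. This is the classical random-sign argument, also used in [1]. ∎

## Appendix D. Proofs of Theorem 3 and Proposition 1

### D.1 Upper bounds

For a realizable $P$ and a unit vector $y$,

$$\|(P^{(p)})^\top y\|\le a_{p-1}\sum_{j\ne i}\|B_j^\top y\|\le ba_{p-1}\qquad(1\le p\le H).$$

Hence $\mu_P(s)\ge1-\chi e^{-s}$. If $\chi<1$, this gives $\sigma(P,\eta)\le\eta/(1-\chi)$. If $\chi=1$, it gives $\mu_P(s)\ge s/2$ on $[0,1]$, so $\sigma(P,\eta)\le\sqrt{2\eta}$. In all cases $\sigma\le1$. Theorem 1 now gives the upper bounds.

### D.2 Lower bounds

Let $y$ attain the maximum defining $b$. Put $o_j=B_j^\top y/\|B_j^\top y\|$, with $o_j=0$ if $B_j^\top y=0$. The vector $\sum_{j\ne i}B_jo_j$ has norm at most $b$ and inner product $b$ with $y$. It therefore equals $by$.

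Consider a scalar filter $\mathsf P=1+\sum_p\mathsf P^{(p)}z^p$ with $|\mathsf P^{(p)}|\le ba_{p-1}$. The parameters

$$M_j^{[p-1]}=(\mathsf P^{(p)}/b)\,o_jy^\top \tag{9}$$

are feasible and give $P^{(p)}=\mathsf P^{(p)}yy^\top$. For disturbances $w_t=\mathsf w_ty$, we have $(Pw)_t=(\mathsf P\mathsf w)_t\,y$.

Thus the construction of Appendix C for $d=1$ embeds in the game with the same speed. Step 5 applies with $Q^{[0]}=a_0\mathbf ey^\top$. It remains to choose $\mathsf P$ and $r$ so that the perturbed filters are feasible. In the first two cases we may assume $\eta>0$.

- **$\chi<1$.** Take $\mathsf P=1$ and $r=ba_0$. Then $\sigma=\eta$, case (a) applies, and $|\theta_t|\le ba_0$.

- **$\chi=1$.** Take $\mathsf P=1-(1-\sqrt\eta)\,b\sum_pa_{p-1}z^p$. Then $\mu_{\mathsf P}(s)=\mathsf P(e^{-s})$ lies in $[\sqrt\eta,\sqrt\eta+Hs]$. It follows that $\rho(\mathsf P)<1$ and $\sqrt\eta/(H+1)\le\sigma\le\sqrt\eta$. With $r=ba_0/(H+1)$, case (a) gives $|\theta_t|\le ba_0\sqrt\eta$, which is the slack in the first coefficient.

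- **$\chi>1$.** Take $\mathsf P=1-\vartheta b\sum_pa_{p-1}z^p$ with $1/\chi<\vartheta<1$. Since $\mathsf P(1)<0$, we have $\rho(\mathsf P)>1$. Use speed zero and $r=1$. Then $\sigma=\min\{1,\log\rho(\mathsf P)\}$ and case (b) applies. Its exponentially small perturbations are feasible for large $T$.

In each case $\sigma=\Theta(\sigma_*)$. For $C_1$ large enough, $\sigma_*T\ge C_1\log T$ implies (3) and feasibility, so $\mathcal R_T(\eta)=\Omega(T\sqrt{\sigma_*})$. The bound $\Omega(\sqrt T)$ always holds. This proves Theorem 3. ∎

### D.3 Proof of Proposition 1

With Lipschitz costs, the gradients in the algorithm of [1] are bounded independently of $T$; see the proof of Theorem 3 there. The speed is therefore $O(T^{-1/2})$, and the upper bounds follow from Section D.1.

For $\chi>1$, the hard opponents are constant. Gradient descent on zero costs produces them.

For $\chi\le1$, use the instances of Section D.2 with $\eta=bGT^{-1/2}/(4\kappa)$, which is at most $1$ for large $T$. In Step 2 of Appendix C, we may take $\varphi=0$ and $\zeta=\zeta'=1$. Then $\bar w_t=1/2$, and Lemma 3 gives $\mathsf w_t\ge1/2-4\nu\varepsilon\ge1/4$.

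Start opponent $j$ at the parameter (9) for $\mathsf P_1$, and give it the costs

$$c_t^j(x,u)=\psi_t\langle o_j,u+K_jx\rangle,\qquad \psi_t=\frac{\sqrt T\,\big(\mathsf P_t^{(1)}-\mathsf P_{t+1}^{(1)}\big)}{b\,\mathsf w_{t-1}}.$$

Since $|\psi_t|\le G/\kappa$, these costs satisfy Assumption 1. The surrogate loss of [1] is $M\mapsto\psi_t\langle o_j,Mw_{t-1}\rangle$, with gradient $\psi_t\mathsf w_{t-1}o_jy^\top$.

A step of size $T^{-1/2}$ therefore moves the parameter (9) for $\mathsf P_t$ to the one for $\mathsf P_{t+1}$. That parameter is feasible, so the projection is inactive. The opponents reproduce the hard instances exactly. ∎
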